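# The Neural Algorithm for Sparse Coding Computes an Analytic Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neurally plausible sparse coding rule of Arora, Ge, Ma and Moitra is known to approach the true dictionary up to a bias. We ask what the rule actually converges to. We show that, when the signs are decoded correctly, its expected step is exactly a preconditioned gradient step on a strongly convex log-determinant barrier. For every dictionary, the mean dynamics converge from any point of an explicit convex body to its analytic center. This determines the bias, and the true dictionary can be read off from the limit in closed form. The bias also turns out to be useful, because it suppresses crosstalk between neurons. We prove that the unmodified rule, started with low crosstalk and given as little as one sample per update, keeps decoding correctly and converges. Our condition on the dictionary is equivalent, up to constants, to the limit having low crosstalk. It covers nearly linear sparsity, and it covers dictionaries for which thresholding with the true dictionary fails.

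## 1 Introduction

In *sparse coding* we observe vectors $y\in\mathbb R^n$, each a combination of $k$ columns of an unknown $n\times m$ *dictionary* $A^*$, and we wish to learn the dictionary. Olshausen and Field [OF97] proposed the problem as a model of the visual cortex, so algorithms that neurons could run are of special interest. Arora, Ge, Ma and Moitra [AGMM15] gave the first such algorithm with a convergence guarantee. It stores a matrix $A$ in its synapses and responds to a sample by computing
$$x=\mathrm{threshold}(A^Ty),\qquad A\leftarrow A+\eta\,(y-Ax)\,\mathrm{sgn}(x)^T .$$
Their analysis compares this step with the gradient of an unknown convex function minimized at $A^*$. The comparison has a systematic error, so the guarantee ends at a ball of column-wise radius $O(k/n)$ around $A^*$.

**Approximate vs Exact Descent.** This bias has since been either bounded or removed by changing the algorithm. We leave the algorithm alone and ask: *is there a convex function that it minimizes exactly, and what is the minimizer good for?* The rule has no obvious objective, since it uses $\mathrm{sgn}(x)$ in place of $x$ and ignores the dependence of $x$ on $A$.

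Such a function exists, and it is a barrier of the kind used in interior point methods. Its minimizer is a partially whitened copy of $A^*$. The whitening loses no information, and it can make the learned matrix a much better decoder than the true one.

### 1.1 Recent Work

The analysis in [AGMM15] assumes $m=O(n)$, $\|A^*\|=O(\sqrt{m/n})$, coherence $\mu/\sqrt n$, and $k\lesssim\sqrt n/(\mu\log n)$. The same paper makes the bias negligible by modifying the decoder, and Rambhatla, Li and Haupt [RLH19] remove it by iterative hard thresholding. Nguyen, Wong and Hegde [NWH18] analyze the related gradient rule for weight-tied autoencoders, with infinitely many samples and sparsity up to $n/\log n$. They too prove convergence to a ball. None of these works identifies the limit of the biased rule.

The weakest conditions we know for threshold-based learning of overcomplete dictionaries concern other algorithms. Schnass [S15] needs $k\mu^2/n\lesssim 1/\log m$. Ruetz and Schnass [RS23], who also allow non-uniform supports, need the coherence and $k\|A^*\|^2/m$ to be $\lesssim1/\log m$. Either condition ensures that thresholding with $A^*$ itself succeeds. Our condition is implied by each of them, and it continues to hold far beyond that regime.

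Several of our ingredients have precedents.

- Schnass and Vandergheynst [SV08] reduce crosstalk by decoding with a *sensing dictionary* computed from a known $A^*$; see also [RS20]. Explicit preconditioning is used to learn square dictionaries in [LZFZ22]. We show that the neural rule finds a sensing dictionary by itself.
- For linear Hebbian networks, Plumbley [P95] gave information-theoretic Lyapunov functions, and Yan, Helmke and Moore [YHM94] analyzed Oja's flow through a Riccati equation.
- Preconditioning a log-determinant gradient to cancel a matrix inverse is the idea behind natural gradient ICA [ACY96]. For barriers and analytic centers see [NN94].

### 1.2 Model, Notation and Results

**Our Model.** The dictionary $A^*$ has unit columns $a_1,\dots,a_m$. Samples are $y=A^*x^*$, where

1. the support $S$ of $x^*$ is a uniformly random $k$-subset of $[m]$, with $2\le k<m$;
2. given $S$, the nonzero entries are independent copies of a symmetric subgaussian variable $\xi$ with $\mathbf E\xi^2=1$ and $|\xi|\ge C>0$.

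The model of [AGMM15] allows more general supports, but we make no standing assumption on $A^*$. Hidden constants depend only on $C$ and the subgaussian constant, and $O^*(\cdot)$ hides a sufficiently small constant. Put
$$q=\frac km,\qquad \rho=\frac{k-1}{m-1},\qquad \nu=\mathbf E|\xi|,\qquad \Gamma=\rho A^*A^{*T},\qquad \kappa=\|\Gamma\| .$$
Then $q/2\le\rho\le q$ and $\rho\le\kappa\le k$. The covariance of $y$ is $(q/\rho)\Gamma$. In the setting of [AGMM15], $\kappa=O(k/n)$.

> **Algorithm 1** (the neural rule of [AGMM15]). For $s=0,1,\dots,T-1$, draw $p$ fresh samples.
>
> **Decode:** $x^{(t)}=\mathrm{threshold}_{C/2}\big((A^s)^Ty^{(t)}\big)$, which zeroes the entries of magnitude below $C/2$.
>
> **Update:** $A^{s+1}=A^s+\frac\eta p\sum_{t=1}^p\big(y^{(t)}-A^sx^{(t)}\big)\,\mathrm{sgn}(x^{(t)})^T$.

We write the update with the sign used in the analysis of [AGMM15], and we set $h=\eta\nu q$. A sample is *decoded correctly* if $\mathrm{sgn}(x)=\mathrm{sgn}(x^*)$. It then contributes $hX/p$ to the update, where
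$$X=\frac1{\nu q}\,(I-A_SA_S^T)\,y\;\mathrm{sgn}(x^*)^T .\tag{1}$$
Let $F(A)=\mathbf E X$. We call $A^{s+1}=A^s+hF(A^s)$ the *mean iteration*.

**Main Theorems.** Define the open convex body
$$\mathcal D=\{A:\ \rho\|A\|^2<1\ \text{ and }\ \langle A_i,a_i\rangle>0\text{ for all }i\}$$
and its barrier
$$\Phi(A)=-\frac1{1-\rho}\sum_{i=1}^m\log\langle A_i,a_i\rangle-\frac1{2\rho}\log\det(I-\rho AA^T).$$

**Theorem 1.** *For every dictionary, $\Phi$ is strongly convex on $\mathcal D$ and has a unique minimizer $\bar A$. On $\mathcal D$,*
$$F(A)=-(1-\rho)\,(I-\rho AA^T)\;\nabla\Phi(A)\;\mathrm{diag}\big(\langle A_i,a_i\rangle\big).$$
*From every $A^0\in\mathcal D$, the mean iteration with small enough $h$ stays in $\mathcal D$ and converges geometrically to $\bar A$.*

We call $\bar A$ the *analytic center*. Theorem 10 gives an explicit step size and rate. To describe $\bar A$, let $\mathcal R(A)$ be the matrix $(I-\rho AA^T)^{-1}A$ with its columns normalized.

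**Theorem 2.** *For every dictionary:*

*(a) $A^*=\mathcal R(\bar A)$.*

*(b) Every $\bar A_i$ is parallel to $a_i$ if and only if every $a_i$ is an eigenvector of $\Gamma$.*

*(c) If $\kappa\le1/2$, the angle between $\bar A_i$ and $a_i$ is $\|(I-a_ia_i^T)\Gamma a_i\|+O(\kappa^2)$.*

*Moreover, the order $k/n$ for the bias is attained by a dictionary with $\mu=1$, $m=3n/2$ and $\|A^*\|=\sqrt2$.*

The mean iteration presumes correct decoding. To treat Algorithm 1 itself we must control how strongly each neuron responds to the other atoms.

**Definition 3.** The *crosstalk* of $A$ is
$$\chi(A)=\max_{i,j}\ \max\Big\{|\langle A_i,a_j\rangle-\mathbf 1_{i=j}|,\ \ \rho\|A^{*T}A_i\|^2,\ \ \rho\|A^Ta_j\|^2\Big\}.$$
We call $A$ *$\delta$-admissible* if $\chi(A)\le\delta$, $\rho\|A\|^2\le1/2$, and $\|A_i\|\le3$ for all $i$. The *intrinsic crosstalk* of the dictionary is
$$\chi^*=\max\Big\{\max_{i\ne j}|\langle a_i,a_j\rangle|,\ \ \max_i\ a_i^T\Gamma(I+\Gamma)^{-1}a_i\Big\}.$$

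The conditions in Section 1.1 force $a_i^T\Gamma a_i$ to be small. In $\chi^*$, every eigenvalue of $\Gamma$ is in effect capped at $1$.

**Theorem 4.** *Let $p,T\ge1$, $\Lambda=\log(mpT)$, $K=24(1+\kappa)$ and $\theta=mh/p$. Suppose that $\chi^*\le\delta$ and that $A^0$ is $\delta$-admissible, where $\delta=O^*(1/\Lambda)$. Suppose that $h\le1/(8K^3)$ and $\theta=O^*(K^{-5}\Lambda^{-6})$. Then with probability at least $1-1/m$, Algorithm 1 decodes all $pT$ samples correctly, and for all $s\le T$,*
$$\tfrac1m\|A^s-\bar A\|_F^2\le O(K^2)\,(1-h/K^2)^s+O(K^7\Lambda^4\theta),$$
$$\|\mathcal R(A^s)-A^*\|_F\le O(K^2)\,\|A^s-\bar A\|_F .$$

The last term of the first bound is sampling noise, and it shrinks with the step size. For $\epsilon\ge1/\mathrm{poly}(m)$, a total of $\mathrm{poly}(K)\cdot\widetilde O(m/\epsilon^2)$ samples gives root-mean-square column error $\epsilon$, even with $p=1$. If $\|A^*\|=O(\sqrt{m/n})$ and the coherence is $O^*(1/\log m)$, the theorem applies up to $k=O^*(n/\log m)$ with $K=O(1)$. Section 5 discusses admissible starts.

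Up to constants, the hypothesis on $\chi^*$ is exactly what the limit needs in order to have low crosstalk.

**Theorem 5.** *Every dictionary satisfies $\chi^*\le2\chi(\bar A)$. If $\chi^*\le1/1600$, then $\chi(\bar A)=O(\chi^*)$. Also, if $A$ is any matrix with $\max_i\|A_i-a_i\|\le d\le1$, then $\chi^*\le\chi(A)+d$.*

So if any matrix near $A^*$ has low crosstalk, the analytic center does too. The true dictionary need not.

**Proposition 6.** *Fix $\beta\in(1/2,1)$, and let $d_r\propto r^{-\beta}$ with $\sum_{r=1}^nd_r=1$. Let $A^*$ have independent entries $\pm\sqrt{d_r}$ in row $r$, with uniform signs. Suppose $k\le n$ and $C_0n\le m\le\mathrm{poly}(n)$, where $C_0$ is a large constant. With probability $1-o(1)$ the following hold, with constants that may also depend on $\beta$ and the polynomial.*

*(a) $\kappa=\Theta(k/n^{1-\beta})$.*

*(b) When we threshold $A^{*T}y$, each neuron fires with probability $1-O(n^{1-\beta}/\sqrt k)$.*

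*(c) $\chi^*=O\big((k/n)^{1-\beta}+n^{\beta-1}\sqrt{\log n}\big)$.*

For example, take $\beta=3/4$. The usual spectral norm condition fails once $k\gg n^{1/4}$. Once $k\gg n^{1/2}$, the true dictionary makes almost every neuron fire. Theorem 4 applies up to $k=O^*(n/\log^4n)$.

## 2 Our Framework, and an Overview

For a matrix $A$ write
$$N=\rho AA^T,\qquad M=I-N,\qquad \ell_i=(1-\rho)\langle A_i,a_i\rangle,\qquad L=\mathrm{diag}(\ell_i).$$
When $M\succ0$, put $V=M^{-1}-I$. Bars and superscripts on $A$ carry over to these symbols. Our starting point is the expected update computed in [AGMM15], arranged so that a single matrix $M$ acts on all the atoms.

**Lemma 7.** $F(A)=MA^*-AL$.

*Proof.* We have $\mathbf E[y\,\mathrm{sgn}(x^*_i)\mid S]=\nu a_i\mathbf 1_{i\in S}$ and $\mathbf E[A_SA_S^T\mid i\in S]=(1-\rho)A_iA_i^T+\rho AA^T$. So the $i$th column of (1) has mean $Ma_i-\ell_iA_i$. ∎

### Exact Gradient Descent

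**Lemma 8.** *On $\mathcal D$, the $i$th column of $\nabla\Phi$ is*
$$\nabla_i\Phi=M^{-1}A_i-a_i/\ell_i,\tag{2}$$
*and $F=-M\,\nabla\Phi\,L$. The function $\Phi$ is $1$-strongly convex in Frobenius norm. It has a unique minimizer $\bar A$, which is the only zero of $F$ in $\mathcal D$.*

*Proof.* Expand $\Phi(A+tE)$ using $M(A+tE)=M-t\rho(EA^T+AE^T)-t^2\rho EE^T$. The first derivative gives (2), and hence $-\ell_iM\nabla_i\Phi=Ma_i-\ell_iA_i$. The second derivative at $t=0$ is
$$\sum_i\frac{1-\rho}{\ell_i^2}\langle E_i,a_i\rangle^2+\|M^{-1/2}E\|_F^2+\frac\rho2\big\|M^{-1/2}(EA^T+AE^T)M^{-1/2}\big\|_F^2 .\tag{3}$$
This is at least $\|E\|_F^2$, because $M\preceq I$. The set $\mathcal D$ is bounded and contains small positive multiples of $A^*$, and $\Phi\to\infty$ at its boundary. So a unique minimizer exists. Since $M$ and $L$ are invertible, $F$ vanishes only there. ∎

### An Overview of the Analysis

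Lemma 8 yields progress as long as $M$ stays away from singularity. Decoding depends on the same matrix, since $\rho\|A^Ta_i\|^2=a_i^T(I-M)a_i$. When $\kappa$ is large, $M$ has small eigenvalues and norm bounds are too crude. We instead prove a matrix inequality (Lemma 12) that keeps $V$ below a constant multiple of $\Gamma$, apart from terms due to the start and the noise.

To pass from this bound to individual atoms we use the ridge regression identity: for $Q\succeq0$,
$$a^TQ(I+Q)^{-1}a=\min_w\big\{\|w-a\|^2+w^TQw\big\},\quad\text{attained at }w=(I+Q)^{-1}a.\tag{4}$$
This controls the columns of $A^TA^*$. Decoding depends on its rows, and these stay close to the columns because the term $A^{*T}MA^*$ that drives $A^TA^*$ is symmetric.

## 3 The Limit of the Neural Algorithm

The equation $F(\bar A)=0$ says that $\bar\ell_i\bar A_i=\bar Ma_i$. Taking the inner product with $(1-\rho)a_i$ gives
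$$\bar A_i=\bar Ma_i/\bar\ell_i,\qquad \bar\ell_i^{\,2}=(1-\rho)\,a_i^T\bar Ma_i\le1 .\tag{5}$$
Up to scaling, every atom is therefore moved by the same linear map. Substituting (5) into $I-\bar M=\rho\bar A\bar A^T$ gives
$$\bar M^{-2}-\bar M^{-1}=\frac\rho{1-\rho}\sum_i\frac{a_ia_i^T}{a_i^T\bar Ma_i}.\tag{6}$$
The sum on the right is the one that defines Tyler's scatter estimator [Ty87], and in this sense $\bar M$ partially whitens the dictionary. With $u=\|\bar M^{-1}\|$, equation (6) gives $u^2-u\le u\kappa/(1-\rho)$. Hence
$$\|\bar M^{-1}\|\le1+\kappa/(1-\rho).\tag{7}$$

*Proof of Theorem 2.* Part (a) is immediate from (5).

(b) Suppose $\bar A_i=t_ia_i$ for all $i$, so that $t_i>0$. By (5), $\bar Ma_i=(1-\rho)t_i^2a_i$. Thus atoms with different values of $t_i$ are orthogonal, and
$$\bar Na_i=\rho\sum_jt_j^2\langle a_j,a_i\rangle a_j=t_i^2\,\Gamma a_i .$$
The left side is a multiple of $a_i$, so $a_i$ is an eigenvector of $\Gamma$.

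Conversely, suppose $\Gamma a_i=\gamma_ia_i$ for all $i$. Put $A_i=t_ia_i$ with $t_i=(1-\rho+\gamma_i)^{-1/2}$. Atoms with different values of $t_i$ are again orthogonal, so
$$Ma_i=(1-t_i^2\gamma_i)a_i=(1-\rho)t_i^2a_i=\ell_iA_i .$$
Also $M$ is the identity on the orthogonal complement of the atoms. Hence $A\in\mathcal D$ and $F(A)=0$, so $A=\bar A$.

(c) By (5), (7) and $\rho\le\kappa\le1/2$, both $\bar M$ and $\bar L^{-2}$ are $I+O(\kappa)$ in spectral norm. Therefore
$$\bar N=\rho\bar MA^*\bar L^{-2}A^{*T}\bar M=\Gamma+O(\kappa^2).$$
The tangent of the angle is $\|(I-a_ia_i^T)\bar Na_i\|/(a_i^T\bar Ma_i)$, and (c) follows.

For the last assertion, let $n$ be a power of two and $A^*=[I,H]$, where $H$ consists of $n/2$ columns of a normalized Hadamard matrix. Then $\Gamma=\rho(I+HH^T)$, and $HH^T$ is a projection with diagonal entries $1/2$. The component of $HH^Te_i$ orthogonal to $e_i$ has norm $1/2$. For $i\le n$ the angle is thus $\rho/2+O(\rho^2)$, which is $\Theta(k/n)$ when $k=O^*(n)$. ∎

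The dictionaries in (b) are the unions of tight frames for mutually orthogonal subspaces, which are the critical points of the frame potential [BF03].

The readout in (a) needs no new synapses. The vector $M^{-1}A_i$ is the limit of $r\leftarrow A(e_i+\rho A^Tr)$. So the network computes it by driving neuron $i$ and running its feedback loop with gain $\rho$ and no threshold.

## 4 Analysis of the Neural Algorithm

Let $K_0=1+3\kappa/(1-\rho)$. For $K\ge K_0$ define the compact convex set
$$\mathcal D_K=\big\{A:\ M\succeq I/K,\ \ \sqrt{(1-\rho)/K}\le\ell_i\le K\text{ for all }i\big\}.$$
These sets increase to $\mathcal D$. Write $\Delta(A)=\Phi(A)-\Phi(\bar A)$.

**Lemma 9.** *The set $\mathcal D_K$ contains $\bar A$. On $\mathcal D_K$ we have $\ell_i\ge1/K$, the Hessian of $\Phi$ has norm at most $2K^2$, and*
$$\tfrac12\|A-\bar A\|_F^2\le\Delta(A)\le K^2\|A-\bar A\|_F^2 .$$

*Proof.* The first claim follows from (5) and (7). Since $\kappa\ge\rho$, we have $K\ge1/(1-\rho)$, which gives $\ell_i\ge1/K$. Next, $\rho\|A^TM^{-1/2}\|^2=\|V\|\le K-1$. So the three terms of (3) are at most $K$, $K$ and $2K(K-1)$ times $\|E\|_F^2$. The bounds on $\Delta$ follow from Taylor's theorem at $\bar A$. ∎

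The next theorem and Lemma 8 together prove Theorem 1.

**Theorem 10.** *Let $K\ge K_0$, $A^0\in\mathcal D_K$ and $h\le1/(8K^3)$. Then the mean iteration stays in $\mathcal D_K$, and*
$$\|A^s-\bar A\|_F^2\le2K^2(1-h/K^2)^s\,\|A^0-\bar A\|_F^2 .$$

We prove it at the end of Section 4.2.

### 4.1 Making Progress

**Lemma 11.** *Let $K\ge K_0$ and $h\le1/(8K^3)$. If $A$ and $A^+=A+h(F(A)+\Xi)$ both lie in $\mathcal D_K$, then*
$$\Delta(A^+)\le(1-h/K^2)\,\Delta(A)+2hK^2\|\Xi\|_F^2 .$$

*Proof.* Put $g=\nabla\Phi(A)$ and $\psi=-\langle g,F(A)\rangle=\sum_i\ell_i\,g_i^TMg_i$. Then $\|g\|_F^2\le K^2\psi$ and $\|F(A)\|_F^2\le K\psi$. By Lemma 9,
$$\Delta(A^+)\le\Delta(A)-h\psi+hK\sqrt\psi\,\|\Xi\|_F+2K^2h^2\big(K\psi+\|\Xi\|_F^2\big).$$
The third term is at most $h\psi/4+hK^2\|\Xi\|_F^2$, and the fourth is at most $h(\psi+\|\Xi\|_F^2)/4$. So $\Delta(A^+)\le\Delta(A)-h\psi/2+2hK^2\|\Xi\|_F^2$. Strong convexity gives $\|g\|_F^2\ge2\Delta(A)$, and hence $\psi\ge2\Delta(A)/K^2$. ∎

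### 4.2 Staying Away from the Boundary

**Lemma 12.** *Let $A\in\mathcal D$ with $0<\ell\le\ell_i\le1/h$ for all $i$. Let $A^+=A(I-hL)+hY$, where $\rho YY^T\preceq MHM$ for some $H\succeq0$. If $h\ell\|V\|\le1/8$ and $h\|H\|\le\ell/8$, then $M^+\succ0$ and*
$$V^+\preceq V-\frac{h\ell}2(V+V^2)+\frac{3h}{2\ell}H .$$

*Proof.* The column $A_i^+$ is a convex combination of $A_i$ and $Y_i/\ell_i$, with weight $h\ell_i$ on the latter. The map $z\mapsto zz^T$ is convex in the semidefinite order, so
$$A_i^+A_i^{+T}\preceq(1-h\ell_i)A_iA_i^T+\frac h{\ell_i}Y_iY_i^T .$$
Summing gives $N^+\preceq(1-h\ell)N+(h/\ell)MHM$. Equivalently,
$$M^+\succeq M^{1/2}(I+P_1-P_2)M^{1/2},\qquad P_1=h\ell V,\quad P_2=\frac h\ell M^{1/2}HM^{1/2}.$$
Both $P_1$ and $P_2$ lie between $0$ and $I/8$, so $M^+\succ0$.

Now use $(1+t)^{-1}\le1-t+2t^2$ for $t\ge-1/2$, together with $(P_1-P_2)^2\preceq2P_1^2+2P_2^2\preceq(P_1+P_2)/4$. These give
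$$(I+P_1-P_2)^{-1}\preceq I-\tfrac12P_1+\tfrac32P_2 .$$
Conjugating by $M^{-1/2}=(I+V)^{1/2}$ proves the lemma. ∎

*Proof of Theorem 10.* Let $A\in\mathcal D_K$, $A^+=A+hF(A)$ and $\ell=\sqrt{(1-\rho)/K}$. Since $\ell\in[1/K,1]$, Lemma 12 applies with $Y=MA^*$ and $H=\Gamma$. The function $v\mapsto v-\frac{h\ell}2(v+v^2)$ increases on $[0,K-1]$, so
$$\|V^+\|\le K-1-\frac h{2\ell}\big((1-\rho)(K-1)-3\kappa\big)\le K-1 .$$
Next, by Lemma 7,
$$\ell_i^+=\ell_i-h\ell_i^2+h(1-\rho)\,a_i^TMa_i .\tag{8}$$
The last term lies between $h\ell^2$ and $h$, and $t\mapsto t-ht^2$ increases on $[0,K]$. Hence $\ell\le\ell_i^+\le K$, and $A^+\in\mathcal D_K$. The rate follows from Lemmas 9 and 11. ∎

### 4.3 Maintaining Low Crosstalk

We measure perturbations in the norm $\|E\|_\diamond=\max\{\max_i\|E_i\|,\ \sqrt\rho\,\|E\|\}$.

**Lemma 13.** *Let $\chi^*\le\delta\le1/400$, $K=24(1+\kappa)$ and $h\le1/(8K^3)$. Let $B^0$ be $\delta$-admissible, and let*
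$$B^{s+1}=B^s+h\big(F(B^s)+\Xi^s\big),\qquad\|\Xi^s\|_\diamond\le\delta/K .$$
*Then $K\ge K_0$, and every $B^s$ lies in $\mathcal D_K$ and satisfies $\ell_i\in[1/2,2]$, $\|B^s_i\|\le3$ and $\chi(B^s)\le34^2\delta$.*

*Proof.* Admissibility gives $\rho(1-\delta)^2\le\delta$. So $\rho\le2\delta$, and $K\ge K_0$. For the current iterate $B$ put
$$G_{ij}=\langle B_i,a_j\rangle,\qquad u_i=\sqrt\rho\,A^{*T}B_i,\qquad v_i=\sqrt\rho\,B^Ta_i .$$
Let $Q=2N^0+24(\Gamma+\delta I)$. We prove by induction that

- (i) $M\succ0$ and $V\preceq Q$;
- (ii) $|G_{ij}-\mathbf 1_{i=j}|\le110\delta$ for all $i,j$;
- (iii) $\|u_i-v_i\|\le26\sqrt\delta$ for all $i$;
- (iv) $\|B_i\|\le3$ for all $i$.

These hold initially. For (i), note that $N^0\preceq I/2$ implies $V^0\preceq2N^0$.

*Consequences of (i)–(iv).* We have $\|M^{-1}\|\le1+\|Q\|\le K$ and $\ell_i\in[1/2,2]$, so $B\in\mathcal D_K$. Also
$$N=I-(I+V)^{-1}\preceq Q(I+Q)^{-1}.$$
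Let $w=(I+\Gamma)^{-1}a_i$. Then $\|w\|\le1$, and $\|w-a_i\|^2+w^T\Gamma w\le\delta$ by (4). Moreover
$$w^TN^0w\le2a_i^TN^0a_i+2\|N^0\|\|w-a_i\|^2\le2\delta+\|w-a_i\|^2 .$$
Using this $w$ in (4) for the matrix $Q$, we obtain
$$\|v_i\|^2=a_i^TNa_i\le3\|w-a_i\|^2+24\,w^T\Gamma w+28\delta\le52\delta .\tag{9}$$
Thus $\|v_i\|\le8\sqrt\delta$ and $\|u_i\|\le34\sqrt\delta$, which gives $\chi(B)\le34^2\delta$. By Cauchy–Schwarz, (9) also gives $|a_i^TNa_j|\le52\delta$ for all $i,j$.

*Preserving (i).* Put $Y=MA^*+\Xi$. Since $I\preceq K^2M^2$,
$$\rho YY^T\preceq2M\Gamma M+2(\delta/K)^2I\preceq MHM,\qquad H=2(\Gamma+\delta I).$$
Lemma 12 with $\ell=1/2$ gives $M^+\succ0$ and $V^+\preceq(1-h/4)V+6h(\Gamma+\delta I)\preceq Q$.

*Preserving (ii).* For $i\ne j$, Lemma 7 gives
$$G_{ij}^+=(1-h\ell_i)G_{ij}+h\big[\langle a_i,a_j\rangle-a_i^TNa_j+\langle\Xi_i,a_j\rangle\big].$$
On the diagonal, using $\ell_i=(1-\rho)G_{ii}$, it gives
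$$G_{ii}^+-1=\big(1-h(\ell_i+1-\rho)\big)(G_{ii}-1)+h\big[\rho-a_i^TNa_i+\langle\Xi_i,a_i\rangle\big].$$
In both cases the multiplier lies in $[0,1-h/2]$ and the square bracket has magnitude at most $55\delta$.

*Preserving (iii).* The updates of $u_i$ and $v_i$ contain the same term $h\sqrt\rho\,A^{*T}Ma_i$, which cancels in the difference:
$$u_i^+-v_i^+=(1-h\ell_i)(u_i-v_i)+h\big[(L-\ell_iI)v_i+\sqrt\rho\,(A^{*T}\Xi_i-\Xi^Ta_i)\big].$$
The square bracket has norm at most $\frac32\cdot8\sqrt\delta+(\sqrt\kappa+1)\delta/K\le13\sqrt\delta$.

*Preserving (iv).* We have $\|B_i^+\|\le3(1-h/2)+h(1+\delta)\le3$. ∎

### 4.4 Proof of Theorem 4

We need two probabilistic facts, proved in Appendices A and B. The first is an average-case thresholding bound of a standard kind; compare [AGMM15, RS20].

**Lemma 14.** *There is a constant $c>0$ such that, if $\chi(A)\le\delta\le1/2$, a fresh sample is decoded correctly with probability at least $1-2me^{-c/\delta}$.*

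For the second, consider the *guided* process, which updates by (1) whether or not decoding succeeds. It satisfies
$$A^{s+1}=A^s+h\big(F(A^s)+W^s\big),$$
where $W^s$ is the batch average of $X-F(A^s)$. Call $A$ *tame* if $\|A\|_\diamond\le4$. Following a standard device in stochastic approximation, we collect the noise in a separate sequence:
$$Z^0=0,\qquad Z^{s+1}=(1-h)Z^s+hW^s\,\mathbf 1[A^s\text{ is tame}].$$

**Lemma 15.** *With the notation of Theorem 4, suppose $h\le1$ and $\theta\Lambda\le1$. With probability at least $1-1/(2m)$, we have $\|Z^s\|_\diamond\le\zeta$ for all $s\le T$, where $\zeta=O(\Lambda^2\sqrt{K\theta})$.*

*Proof of Theorem 4.* Enlarging $\delta$ if necessary, assume $\delta=c_0/\Lambda$ for a small constant $c_0$. The hypothesis on $\theta$ then gives $\zeta\le\delta/K^2$. We first analyze the guided process on the event of Lemma 15.

*Removing the noise.* Put $B^s=A^s-Z^s$. We claim that this sequence satisfies the hypotheses of Lemma 13. Suppose it does up to $B^s$. Then $\|B^s\|_\diamond\le3$, so $A^s$ is tame, and
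$$B^{s+1}=B^s+h\big(F(B^s)+\Xi^s\big),\qquad\Xi^s=F(A^s)-F(B^s)+Z^s .$$
Dropping superscripts, we have
$$F(A)-F(B)=\big(M(A)-M(B)\big)A^*-Z\,L(A)-B\big(L(A)-L(B)\big).$$
Here $\|M(A)-M(B)\|\le3\zeta$, $\|L(A)-L(B)\|\le\zeta$, $\|L(A)\|\le3$ and $\|A^*\|_\diamond\le1+\kappa$. Hence
$$\|\Xi^s\|_\diamond\le10(1+\kappa)\zeta\le K\zeta\le\delta/K,$$
which proves the claim.

*Convergence.* Since $\|\Xi^s\|_F^2\le mK^2\zeta^2$, Lemmas 9 and 11 give
$$\|B^s-\bar A\|_F^2\le2K^2(1-h/K^2)^s\|A^0-\bar A\|_F^2+4mK^6\zeta^2 .$$
By (5), $\|\bar A_i\|^2\le1/(1-\rho)$, so $\|A^0-\bar A\|_F^2=O(m)$. Together with $\|Z^s\|_F^2\le m\zeta^2$, this proves the first bound.

*Readout.* The matrix $A^s$ has $M\succeq(1/K-3\zeta)I$ and $\ell_i\in[1/3,3]$, so $A^s\in\mathcal D_{2K}$. Normalizing a vector at most doubles its distance to a unit vector. By (2),
$$\|\mathcal R(A^s)_i-a_i\|\le2\|\ell_iM^{-1}A_i^s-a_i\|=2\ell_i\|\nabla_i\Phi(A^s)\| .$$
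Lemma 9 gives $\|\nabla\Phi(A^s)\|_F\le8K^2\|A^s-\bar A\|_F$, which proves the second bound.

*Decoding.* Lemma 13 and $\|Z^s\|_\diamond\le\delta/K^2$ imply $\chi(A^s)\le35^2\delta$ for all $s$. Consider the event that, at some step, the guided iterate has crosstalk at most $35^2\delta$ and yet decodes a sample of its batch incorrectly. Each batch is independent of the current iterate. By Lemma 14, for small $c_0$ this event has probability at most
$$2mpT\exp\big(-c/(35^2\delta)\big)\le1/(2m).$$
Outside the two exceptional events, induction on $s$ shows that Algorithm 1 coincides with the guided process. ∎

## 5 Initialization

Admissibility does not require $A^0$ to be close to $A^*$, but the usual warm starts do supply admissible matrices. Following [AGMM15], call $\tilde A$ *$(\delta,2)$-near* to $A^*$ if, after relabeling and sign changes, $\|\tilde A_i-a_i\|\le\delta$ for all $i$ and $\|\tilde A-A^*\|\le2\|A^*\|$.

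**Lemma 16.** *Let $\chi^*\le\delta\le1/25$.*

*(a) If $\kappa\le\delta$, then every $(\delta,2)$-near matrix is $9\delta$-admissible.*

*(b) For any $\kappa$, if $\max_i\|\tilde A_i-a_i\|\le\delta$ and $\rho\|\tilde A-A^*\|^2\le\delta$, then $A^0=(I+\Gamma)^{-1}\tilde A$ is $4\delta$-admissible.*

Part (a) covers the output of the initialization algorithm of [AGMM15], under its assumptions. In part (b), $\Gamma$ is a known multiple of the covariance of the data.

*Proof.* In both parts the columns have norm at most $1+\delta$.

(a) The entries of $\tilde A^TA^*-I$ have magnitude at most $2\delta$. The remaining bounds follow from $\rho\|A^*\|^2\le\delta$ and $\rho\|\tilde A\|^2\le9\delta$.

(b) Put $J=(I+\Gamma)^{-1}$. Then $\|J\|\le1$ and $\|\Gamma^{1/2}J\|\le1/2$. By (4), $\|\Gamma^{1/2}Ja_i\|\le\sqrt\delta$. By Cauchy–Schwarz, $|a_i^T(I-J)a_j|\le\delta$, so $|\langle A_i^0,a_j\rangle-\mathbf 1_{i=j}|\le3\delta$. Finally, writing $\tilde A=A^*+(\tilde A-A^*)$ gives
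$$\sqrt\rho\,\|A^{*T}A_i^0\|\le\sqrt\delta+\delta/2,\qquad\sqrt\rho\,\|(A^0)^Ta_j\|\le2\sqrt\delta,\qquad\sqrt\rho\,\|A^0\|\le\tfrac12+\sqrt\delta\le0.7 .\ \ ∎$$

*Proof of Theorem 5.* Take $w=\bar Ma_i=\bar\ell_i\bar A_i$ in (4), with $Q=\Gamma$. We have $\|w-a_i\|^2\le a_i^T\bar Na_i\le\chi(\bar A)$ and $w^T\Gamma w\le\chi(\bar A)$. For $i\ne j$,
$$|\langle a_i,a_j\rangle|=|\bar\ell_i\langle\bar A_i,a_j\rangle+a_i^T\bar Na_j|\le2\chi(\bar A).$$
Hence $\chi^*\le2\chi(\bar A)$.

If $\chi^*\le1/1600$, then $(I+\Gamma)^{-1}A^*$ is $4\chi^*$-admissible by Lemma 16. The mean iteration started there keeps its crosstalk below $4\cdot34^2\chi^*$ by Lemma 13, and it converges to $\bar A$ by Theorem 10. So $\chi(\bar A)=O(\chi^*)$.

For the last assertion, take $w=A_i$ in (4), and use $|\langle a_i,a_j\rangle|\le|\langle A_i,a_j\rangle|+d$. ∎

*Remark.* Beyond sparsity $\sqrt n$, some condition on $\|A^0\|$ is necessary, even for a start that is column-wise close. Let $A^*=I$, let $z$ be the normalized all-ones vector, and let $A^0=I-(4/\rho)zz^T$. Its columns are within $8\sqrt n/k$ of the truth, and $\chi(A^0)=O(k/n+1/k)$.

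Under the mean iteration with $h\le1/2$, the iterates remain combinations of $I$ and $zz^T$. All the $\ell_i$ share a value $\ell$, and (8) keeps $\ell\le1$. The eigenvalue $g$ on $z$ obeys $g^+=g+h(1-\rho g^2-\ell g)$. It starts below $-3/\rho$, where $g^+\le(1+h)g$, so it diverges.

## Conclusions

The neural rule descends a convex barrier exactly. Its bias is an invertible partial whitening, which lets it decode in regimes where the true dictionary cannot.

The identity in Lemma 8 extends to unequal frequencies. If $\Pr[j\in S\mid i\in S]=\rho_j\in(0,1)$ for all $i\ne j$, the same computation applies, up to positive column scalings, with the barrier
$$-\sum_i\frac{\rho_i}{1-\rho_i}\log\langle A_i,a_i\rangle-\frac12\log\det\Big(I-\sum_j\rho_jA_jA_j^T\Big).$$
We do not know whether a convex potential exists for arbitrarily correlated supports, or for the Olshausen–Field rule. Theorem 4 needs an admissible start, and its powers of $K$ are unlikely to be optimal.

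## Appendix A. Threshold Decoding

*Proof of Lemma 14.* Decoding is correct whenever $\|A^Ty-x^*\|_\infty<C/2$. The $i$th entry of $A^Ty-x^*$ is $\langle g,x^*\rangle$, where $g=A^{*T}A_i-e_i$. We have $\|g\|_\infty\le\delta$. Since $\langle A_i,a_i\rangle\ge1/2$, we also have $\rho\|g\|^2\le\rho\|A^{*T}A_i\|^2\le\delta$.

Choose a constant $b\ge1$ with $\mathbf Ee^{t\xi}\le e^{bt^2}$ for all $t$. Put $t=C/(16b\delta)$, so that $bt^2g_j^2\le1$. The exponential moments of a sum sampled without replacement are at most those with replacement [H63, Theorem 4]. Using $e^z\le1+2z$ on $[0,1]$,
$$\mathbf Ee^{\pm t\langle g,x^*\rangle}\le\Big(\frac1m\sum_je^{bt^2g_j^2}\Big)^k\le e^{2qbt^2\|g\|^2}\le e^{4bt^2\delta}.$$
Markov's inequality gives $\Pr[|\langle g,x^*\rangle|\ge C/2]\le2e^{-C^2/(64b\delta)}$. A union bound over $i$ finishes the proof. ∎

## Appendix B. Sample Complexity

We use two matrix inequalities.

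**Matrix Chernoff** [T11a, Theorem 2.2]. Let $P_1,\dots,P_m$ be positive semidefinite $d\times d$ matrices of norm at most $R$. Let $S$ be a uniform $k$-subset and $\mu_0=q\|\sum_jP_j\|$. For $t\ge\mu_0$,
$$\Pr\Big[\Big\|\sum_{j\in S}P_j\Big\|\ge t\Big]\le d\,(e\mu_0/t)^{t/R}.$$

**Matrix Freedman** [T11b, Corollary 1.3]. Let $Y_j$ be $d_1\times d_2$ martingale differences of norm at most $R$. Suppose that $\sum_j\mathbf E_{j-1}Y_jY_j^T$ and $\sum_j\mathbf E_{j-1}Y_j^TY_j$ both have norm at most $\sigma^2$ almost surely. Then
$$\Pr\Big[\Big\|\sum_jY_j\Big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).$$

*Proof of Lemma 15.* All samples and iterates lie in the span of the columns of $A^0$ and $A^*$, so we may assume $n\le2m$.

*One sample.* Fix a tame $A$, and let $\mathcal E$ be the event
$$\|A_S\|^2\le c_1\Lambda,\qquad\|A^*_S\|^2\le c_1K\Lambda,\qquad\|y\|^2\le c_1k\Lambda .$$
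For a large constant $c_1$, it fails with probability at most $(mpT)^{-10}$. For the first two bounds this follows from matrix Chernoff, since $q\|A\|^2\le32$ and $q\|A^*\|^2\le2\kappa$. For the third, given $S$, the coordinates of $y$ are subgaussian with squared subgaussian norms summing to $O(k)$. By the triangle inequality, $\|y\|^2$ then has subexponential norm $O(k)$.

Let $r=(I-A_SA_S^T)y$ and $X'=X\mathbf 1_{\mathcal E}$. On $\mathcal E$ we have $\|r\|^2=O(k\Lambda^3)$. Hence
$$\|X'\|_\diamond=O(m\Lambda^{3/2}),\qquad\mathbf E\|X_i'\|^2=O(k\Lambda^3/q)=O(m\Lambda^3).$$
Since $\mathbf E[yy^T\mid S]=A_S^*A_S^{*T}$, we have $\|\mathbf E[rr^T\mathbf 1_{\mathcal E}]\|=O(K\Lambda^3)$. Also $\|\mathrm{sgn}(x^*)\|^2=k$ and $\mathbf E[\mathrm{sgn}(x^*)\mathrm{sgn}(x^*)^T]=qI$. Therefore
$$\rho\|\mathbf EX'X'^T\|=O(mK\Lambda^3),\qquad\rho\|\mathbf EX'^TX'\|=O(k\Lambda^3).$$
Finally, $\|I-A_SA_S^T\|\le16k$ always, so $\mathbf E\|X\|_F^2=O(m^4)$. By Cauchy–Schwarz,
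$$\|\mathbf EX'-F(A)\|_F=O\big(m^2(mpT)^{-5}\big).\tag{10}$$

*Summing over samples.* Fix $s$. The matrix $Z^s$ is a weighted sum of the terms $X-F(A^j)$ over samples drawn at tame steps $j<s$, with weights $(h/p)(1-h)^{s-1-j}$. Both the largest weight and the sum of squared weights are at most $h/p=\theta/m$. The sum of the weights is at most $\min(1,hT)\le\sqrt{\theta pT/m}$.

Except with probability $m^{-10}$, every sample drawn at a tame step satisfies $\mathcal E$. In that case, by (10), replacing each $X-F(A^j)$ with $X'-\mathbf E[X'\mid A^j]$ changes $Z^s$ by $O(\sqrt\theta)$ in $\|\cdot\|_\diamond$.

The new sum is a martingale. Apply matrix Freedman to each of its columns, and to $\sqrt\rho$ times the whole matrix. Centering at most doubles the norm bounds and does not increase the second moments. So we may take $R=O(\theta\Lambda^{3/2})$ and $\sigma^2=O(\theta K\Lambda^3)$. A union bound over these $(m+1)T$ sums shows that, with the required probability, for all $s\le T$,
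$$\|Z^s\|_\diamond=O\big(\Lambda^2\sqrt{K\theta}+\theta\Lambda^{5/2}\big)=O\big(\Lambda^2\sqrt{K\theta}\big).\ \ ∎$$

## Appendix C. Power-Law Dictionaries

*Proof of Proposition 6.* We have $d_r=\Theta(r^{-\beta}n^{\beta-1})$. Since $\beta>1/2$, also $\sum_rd_r^2=\Theta(n^{2\beta-2})$. Let $D=\mathrm{diag}(d_r)$.

With probability $1-2e^{-\Omega(n)}$, the singular values of an $n\times m$ random sign matrix lie in $\sqrt m\pm O(\sqrt n)$ [V12, Theorem 5.39]. For large $C_0$ this gives constants $c_2,c_3>0$ with
$$c_2kD\preceq\Gamma\preceq c_3kD .$$
This proves (a).

For (b), given $S$, the variable $\langle a_i,y\rangle$ has variance $v=\sum_{j\in S}\langle a_i,a_j\rangle^2$. We have
$$\mathbf Ev\ge a_i^T\Gamma a_i\ge c_2k\sum_rd_r^2=\Omega(kn^{2\beta-2}).$$
The summands lie in $[0,1]$ and are sampled without replacement, so $\mathrm{Var}\,v\le\mathbf Ev$. Thus $v\ge\mathbf Ev/2$ except with probability $4/\mathbf Ev$. Since $\sum_{j\in S}|\langle a_i,a_j\rangle|^3\le v$, the Berry–Esseen theorem gives
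$$\Pr\big[|\langle a_i,y\rangle|<C/2\ \big|\ S\big]=O(v^{-1/2}).$$
This proves (b).

For (c), the map $Q\mapsto I-(I+Q)^{-1}$ preserves the semidefinite order. Hence
$$a_i^T\Gamma(I+\Gamma)^{-1}a_i\le\sum_rd_r\min(1,c_3kd_r)\le\sum_{r\le k}d_r+c_3kd_k=O\big((k/n)^{1-\beta}\big).$$
For $i\ne j$, the inner product $\langle a_i,a_j\rangle$ is a sum of the $d_r$ with independent random signs. By Hoeffding's inequality and a union bound, all these inner products are $O(n^{\beta-1}\sqrt{\log n})$ with probability $1-o(1)$. ∎
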